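\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\gt}{\mathit{gt}}
\newcommand{\pol}{\mathrm{pol}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\oL}{\overline{L}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\title{Rotation Synchronization from One Polar Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral rotation synchronization turns noisy relative rotations into absolute ones by extracting the lowest eigenspace of a connection Laplacian and rounding each block to an orthogonal matrix. Huang et al.\ use this procedure as a layer of a neural network, and support it with a formula for its derivative and a per-vertex error bound. We give short, self-contained proofs of both results. The eigenspace step and the rounding step are both polar decompositions, so the derivative follows by applying one matrix identity twice. The error bound follows from the same identity and one application of the graph pseudo-inverse to the eigenvalue equation. The argument covers repeated eigenvalues and singular values, and removes a dimension factor from the error bound.
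\end{abstract}

\section{Introduction}

Rotation synchronization, i.e., recovering the orientations of a set of scans from measurements between pairs of them, is a basic step in multi-view reconstruction. A popular solver has two stages. It first computes the lowest eigenvectors of a connection Laplacian, and then replaces each block of the eigenvector matrix by the nearest orthogonal matrix. Huang et al.~\cite{LTS} place this solver inside a recurrent network that learns the edge weights. Their main formal result is the derivative of the solver \cite[Prop.~1]{LTS}, which makes the network trainable. Their main guarantee is a bound on the error at every vertex \cite[Sec.~C.3]{LTS}.

The proofs in \cite{LTS}, however, pass through eight lemmas, largely because they follow individual eigenvectors and singular vectors. For the derivative, this introduces the denominators $\lambda_m-\lambda_l$ inside the lowest eigenspace and $\sigma_s^2-\sigma_t^2$ inside each block. They cancel in the end, but they all vanish on noise-free input. For the error bound, each eigenvector is expanded in its own infinite series, a second series controls a shifted pseudo-inverse, and the columns are then reassembled.

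In this paper, we prove both results at full strength without differentiating or expanding any individual vector. We use one elementary lemma, which we prove, and Weyl's inequality. The error bound comes out stronger than the original one, and the exact recovery condition of \cite[Sec.~C.7]{LTS} follows from it by a short induction. The statements of \cite{LTS} about translations concern a separate least-squares problem and are not treated here.

\section{Related Works}

The relevant literature falls into two groups. The first group studies the sensitivity of matrix factorizations. The derivative of the polar factor is well known \cite{KL,GL} and continues to be used for back-propagation \cite{Parkina}. The identity behind our lemma, and the resulting Lipschitz bound, are due to Li~\cite{Li}; see also \cite{Barrlund,Mathias}. The derivative of a spectral projector is classical and is usually obtained from a contour integral \cite{Kato}. Kasim~\cite{Kasim} differentiates partial eigen-decompositions with repeated eigenvalues. One can therefore assemble a proof of the derivative formula from two separate theories, one for each stage of the solver. We need only one, because a spectral projector can be read off from the polar factor of a shifted matrix. This fact is borrowed from spectral divide-and-conquer algorithms \cite{NH,KS}.

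The second group bounds the error of spectral estimators. Doherty et al.~\cite{DRL} use the Davis--Kahan theorem to obtain deterministic bounds in the Frobenius norm, which aggregate the error over all vertices. Ling~\cite{Ling} obtains block-wise bounds under random noise by a leave-one-out argument. Damle and Sun~\cite{DS} prove general deterministic row-wise bounds by solving a quadratic matrix equation with the Newton--Kantorovich theorem. The closest work is \cite{LTS} itself, which builds on \cite{SMAC}. We keep its splitting of the eigenvector matrix into a mean and a deviation. Reading entrywise information off the eigenvalue equation is also a familiar device (cf.~\cite{AFWZ}). Our contribution is to arrange these known ideas so that the auxiliary machinery is no longer needed.

\section{Problem Statement and Approach Overview}

This section fixes the notation (Section~\ref{sec:problem}) and outlines the argument (Section~\ref{sec:overview}).

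\subsection{Problem Statement}
\label{sec:problem}

Let $\mathcal{G}$ be a connected graph on $n\geq 2$ vertices. Each edge $(i,j)$ carries a weight $w_{ij}=w_{ji}>0$ and a measurement $R_{ij}=R_{ji}^T\in SO(k)$ of $R_j^{\gt}(R_i^{\gt})^T$, where the rotations $R_i^{\gt}\in SO(k)$ are unknown. For scans, $k=3$. The connection Laplacian $L\in\R^{kn\times kn}$ has diagonal blocks $\sum_j w_{ij}I_k$, blocks $L_{ij}=-w_{ij}R_{ij}^T$ on edges, and zero blocks elsewhere. We write $\oL$ for the ordinary weighted Laplacian of $\mathcal{G}$, $\oL^+$ for its pseudo-inverse, and $\overline{\lambda}_2$ for its smallest positive eigenvalue.

\medskip
\noindent\textbf{Polar factor.} An invertible matrix $A$ factors uniquely as $A=\pol(A)H$ with $\pol(A)$ orthogonal and $H$ symmetric positive definite. If $A=V\Sigma W^T$ is a singular value decomposition (SVD), then $\pol(A)=VW^T$ and $H=W\Sigma W^T$. In particular, $\pol(OAO')=O\,\pol(A)O'$ for orthogonal $O,O'$.

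\medskip
\noindent\textbf{Synchronization layer.} Let $\lambda_1\leq\dots\leq\lambda_{kn}$ be the eigenvalues of $L$, with orthonormal eigenvectors $\bs{u}_1,\dots,\bs{u}_{kn}$. Split $U=(\bs{u}_1,\dots,\bs{u}_k)$ into $k\times k$ blocks $U_1,\dots,U_n$, negating a column if necessary so that $\sum_i\det U_i\geq0$. The layer returns $R_i:=\pol(U_i)$.

\medskip
\noindent\textbf{Norms.} We write $\|\cdot\|$ for the spectral norm and $\smin$ for the smallest singular value. For a block matrix $M$ and a stack of blocks $Z$, put
\[
\|M\|_{1,\infty}=\max_i\sum_j\|M_{ij}\|,\qquad \|Z\|_\infty=\max_i\|Z_i\|,
\]
where the blocks of an $n\times n$ matrix are its entries. Then $\|MZ\|_\infty\leq\|M\|_{1,\infty}\|Z\|_\infty$. Taking $Z$ to be an eigenvector shows that $\|M\|\leq\|M\|_{1,\infty}$ when $M$ is symmetric. We use Weyl's inequality in the form $|\lambda_l(M+E)-\lambda_l(M)|\leq\|E\|$ for symmetric $M,E$.

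\subsection{Approach Overview}
\label{sec:overview}

For $\lambda_k<\mu<\lambda_{k+1}$, the two stages of the layer are
\[
2UU^T-I=\pol(\mu I-L),\qquad R_i=\pol(U_i).
\]
So it is enough to know how $\pol$ responds to a perturbation. One exact identity gives both its Lipschitz constant and its derivative, including the existence of the derivative. For the error bound, we also need the blocks $U_i$ to be close to their mean. Multiplying the eigenvalue equation by $\oL^+$ bounds their deviation from the mean by a small constant plus a small multiple of the deviation itself.

\section{Approach}

We state the derivative formula in Section~\ref{sec:derivative}, the error bound in Section~\ref{sec:robust}, and the exact recovery condition in Section~\ref{sec:exact}. Complete proofs are given in Appendix~\ref{app:proofs}.

\subsection{Derivative of the Synchronization Layer}
\label{sec:derivative}

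Here $L$ may be any symmetric $kn\times kn$ matrix, and $\dd L$ is a symmetric perturbation.

\begin{proposition}\label{prop:derivative}
Suppose that $\lambda_k<\lambda_{k+1}$ and that $U_i,U_j$ are invertible. Take any SVD $U_i=\sum_{s=1}^k\sigma_{i,s}\bs{v}_{i,s}\bs{w}_{i,s}^T$, and likewise for $U_j$. Then $R_jR_i^T$ is a well-defined function of the matrix near $L$, it is differentiable at $L$, and
\[
\dd(R_jR_i^T)=\dd R_j\,R_i^T+R_j\,\dd R_i^T,
\]
where
\[
\dd R_i:=\sum_{1\leq s,t\leq k}
\frac{\bs{v}_{i,s}^T\,\dd U_i\,\bs{w}_{i,t}-\bs{v}_{i,t}^T\,\dd U_i\,\bs{w}_{i,s}}{\sigma_{i,s}+\sigma_{i,t}}\,
\bs{v}_{i,s}\bs{w}_{i,t}^T,
\]
and $\dd U_i$ is the $i$th block of the $kn\times k$ matrix $\dd U$ with columns
\[
\sum_{l=k+1}^{kn}\frac{\bs{u}_l\bs{u}_l^T}{\lambda_m-\lambda_l}\,\dd L\,\bs{u}_m,\qquad 1\leq m\leq k.
\]
\end{proposition}

For $k=3$ this is \cite[Prop.~1]{LTS}. The two hypotheses are implicit there: they say exactly that the displayed denominators are nonzero.

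\subsection{Robust Recovery of Rotations}
\label{sec:robust}

Call $\|R_{ij}-R_j^{\gt}(R_i^{\gt})^T\|$ the \emph{error} of the edge $(i,j)$, and define
\[
\eta:=\max_i\sum_j w_{ij}\|R_{ij}-R_j^{\gt}(R_i^{\gt})^T\|,\qquad
\epsilon:=\eta\,\|\oL^+\|_{1,\infty}.
\]

\begin{proposition}\label{prop:robust}
Suppose $\epsilon\leq\frac15$, and let $\rho:=\epsilon/(1-2\epsilon)$. Then $\lambda_k<\lambda_{k+1}$, every $U_i$ has positive determinant, and there is $Q\in SO(k)$ with
\[
\max_i\|R_i-R_i^{\gt}Q\|\leq\rho+\rho^2.
\]
\end{proposition}

The quantities called $\|E\|_{1,\infty}$ and $\epsilon_2$ in \cite[Sec.~C.3]{LTS} are our $\eta$ and $\epsilon$. The result stated there is the following consequence.

\begin{corollary}\label{cor:original}
Let $\epsilon_1:=2\eta/\overline{\lambda}_2$. Suppose $\epsilon_1<1$, $\epsilon<1$, and
\[
\delta:=\Big(\frac{\epsilon_1}{2-\epsilon_1}\Big)^2
+\sqrt{k}\,\Big(1+\Big(\frac{\epsilon_1}{2-\epsilon_1}\Big)^2\Big)
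\frac{\epsilon(1+\epsilon)}{1-\epsilon(1+\epsilon)}<\frac13.
\]
Then $\max_i\|R_i-R_i^{\gt}Q\|\leq\delta+\delta^2$ for some $Q\in SO(k)$.
\end{corollary}

\begin{remark}
The proof of \cite[Lemma~C.8]{LTS} evaluates $\sum_{l\geq0}\epsilon^l$ as $1+\epsilon$. Corollary~\ref{cor:original} shows that the bound derived from that lemma is nevertheless correct.
\end{remark}

\subsection{Exact Recovery by Truncation}
\label{sec:exact}

The following scheme comes from \cite{LTS,TranSync}. Give all edges unit weight. In round $m=1,2,\dots$, run the layer on the current graph and delete every edge with $\|R_{ij}-R_jR_i^T\|>2\gamma^m$. Call an edge \emph{bad} if its error is nonzero, and suppose that each vertex meets at most $d$ bad edges.

\begin{proposition}\label{prop:exact}
Suppose the input graph satisfies $d\,\|\oL^+\|_{1,\infty}\leq\frac1{16}$, and $\frac12\leq\gamma<1$. Then only bad edges are deleted, and after finitely many rounds the output equals the ground truth up to a global rotation.
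\end{proposition}

This is stated in \cite[Sec.~C.7]{LTS} for $0.95<\gamma<1$, with a sketch of proof.

\section{Conclusions}

We have derived the derivative formula and the recovery guarantees for spectral rotation synchronization from one identity for polar factors and the eigenvalue equation. The proofs need no simplicity assumption on eigenvalues or singular values, no series, and no contour integral. They also show that the layer is differentiable whenever Proposition~\ref{prop:robust} applies.

Our bounds are for worst-case noise, and we have not optimized their constants. A natural next question is whether an equally short argument can exploit the cancellation present in random noise.

\appendix

\section{Proofs of Propositions}
\label{app:proofs}

Section~\ref{app:lemma} states the key lemma. Sections~\ref{app:derivative} to~\ref{app:exact} prove the three propositions, and Section~\ref{app:lemmaproof} proves the lemma.

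\subsection{Key Lemma Regarding the Polar Factor}
\label{app:lemma}

\begin{lem}\label{lem:polar}
Let $A$ and $B=A+\Delta$ be invertible real matrices. Then
\begin{equation}\label{eq:lip}
\|\pol(B)-\pol(A)\|\leq\frac{2\|\Delta\|}{\smin(A)+\smin(B)}.
\end{equation}
Moreover, if $A=\sum_s\sigma_s\bs{v}_s\bs{w}_s^T$ is any SVD, then as $\Delta\to0$,
\begin{equation}\label{eq:diff}
\bs{v}_s^T\big(\pol(B)-\pol(A)\big)\bs{w}_t
=\frac{\bs{v}_s^T\Delta\bs{w}_t-\bs{v}_t^T\Delta\bs{w}_s}{\sigma_s+\sigma_t}+O(\|\Delta\|^2).
\end{equation}
\end{lem}

\subsection{Proof of Proposition~\ref{prop:derivative}}
\label{app:derivative}

Fix $\mu\in(\lambda_k,\lambda_{k+1})$ and let $h=\|\dd L\|$ be small. By Weyl's inequality, $\mu$ still separates the lowest $k$ eigenvalues of $L+\dd L$ from the others. Let $P=UU^T$ and $P'$ be the orthogonal projectors onto the lowest $k$-dimensional eigenspaces of $L$ and $L+\dd L$.

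\medskip
\noindent\textbf{First application.} With $\tau_l=\mathrm{sign}(\mu-\lambda_l)$, the expansion $\mu I-L=\sum_l|\mu-\lambda_l|\,(\tau_l\bs{u}_l)\bs{u}_l^T$ is an SVD. Hence $\pol(\mu I-L)=2P-I$, and likewise $\pol(\mu I-L-\dd L)=2P'-I$. Now \eqref{eq:diff} with $\Delta=-\dd L$ reads
\[
2\tau_l\,\bs{u}_l^T(P'-P)\bs{u}_m
=\frac{(\tau_m-\tau_l)\,\bs{u}_l^T\dd L\,\bs{u}_m}{|\mu-\lambda_l|+|\mu-\lambda_m|}+O(h^2).
\]
Take $m\leq k$. The fraction is zero for $l\leq k$. For $l>k$ we have $\tau_l=-1$, and the fraction is $2\bs{u}_l^T\dd L\,\bs{u}_m/(\lambda_l-\lambda_m)$. Therefore
\[
P'U=U+\dd U+O(h^2).
\]
Since $U^T\dd U=0$, the Gram matrix of $P'U$ is $C=U^TP'U=I+O(h^2)$. So the columns of
\[
U':=P'UC^{-1/2}=U+\dd U+O(h^2)
\]
form an orthonormal basis of the range of $P'$.

\medskip
\noindent\textbf{Second application.} Whichever eigenvectors the layer selects for $L+\dd L$, they form a matrix $U'O$ with $O$ orthogonal. The factor $O$ cancels from the relative rotation, which is thus $\pol(U_j')\pol(U_i')^T$. By \eqref{eq:diff} with $A=U_i$ and $\Delta=\dd U_i+O(h^2)$, we have $\pol(U_i')=R_i+\dd R_i+O(h^2)$, and likewise for $j$. Multiplying the two expansions proves the proposition. \qed

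\subsection{Proof of Proposition~\ref{prop:robust}}
\label{app:robust}

Conjugating $L$ by $\mathrm{diag}(R_1^{\gt},\dots,R_n^{\gt})$ multiplies $U_i$ and $R_i$ on the left by $(R_i^{\gt})^T$, and preserves eigenvalues, determinants and edge errors. So we may assume $R_i^{\gt}=I_k$. Then $L=\oL\otimes I_k+E$ with $E$ symmetric and $\|E\|\leq\|E\|_{1,\infty}=\eta$. By Weyl's inequality, $\Lambda:=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ satisfies $\|\Lambda\|\leq\eta$, and $\lambda_{k+1}\geq\overline{\lambda}_2-\eta$. As $\eta/\overline{\lambda}_2=\eta\|\oL^+\|\leq\epsilon\leq\frac15$, it follows that $\lambda_k<\lambda_{k+1}$.

\medskip
\noindent\textbf{Deviation from the mean.} Put $Z=\sqrt{n}\,U$, $X=\frac1n\sum_iZ_i$, $Y_i=Z_i-X$, and $y=\|Y\|_\infty$. From $Z^TZ=nI_k$ and $\sum_iY_i=0$ we get $X^TX=I_k-\frac1n\sum_iY_i^TY_i$. Hence
\begin{equation}\label{eq:X}
\|X\|\leq1,\qquad\smin(X)^2\geq1-y^2.
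\end{equation}
The eigenvalue equation says $(\oL\otimes I_k)Z=Z\Lambda-EZ$. Multiply it by $\oL^+\otimes I_k$. Since $\oL^+\oL=I-\frac1n\bs{1}\bs{1}^T$ and $\oL^+\bs{1}=0$, this gives
\[
Y=(\oL^+\otimes I_k)(Y\Lambda-EZ).
\]
Taking norms and using $\|Z\|_\infty\leq1+y$ yields $y\leq\epsilon y+\epsilon(1+y)$. Thus $y\leq\rho\leq\frac13$.

\medskip
\noindent\textbf{Rounding.} By \eqref{eq:X}, $\smin(X)\geq\sqrt{1-\rho^2}\geq1-\rho/4$, where the second inequality holds for $\rho\leq\frac8{17}$. Consequently $\smin(X+tY_i)\geq1-5\rho/4>0$ for $0\leq t\leq1$. So every $\det Z_i$ has the sign of $\det X$, and this sign is positive by the convention on $U$. Hence $Q:=\pol(X)\in SO(k)$. Since $R_i=\pol(X+Y_i)$, \eqref{eq:lip} gives
\[
\|R_i-Q\|\leq\frac{2\rho}{(1-\rho/4)+(1-5\rho/4)}=\frac{\rho}{1-3\rho/4}\leq\rho+\rho^2.
\]
The last step uses $(1+\rho)(1-3\rho/4)=1+\rho(1-3\rho)/4\geq1$. \qed

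\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:original}:} If $k=1$, then $\epsilon=\rho=\delta=0$. Let $k\geq2$. If $\epsilon(1+\epsilon)>1$, then $\epsilon<1$ forces $\delta<-2$, so $\delta+\delta^2>2$ and the claim is trivial. Otherwise $\frac13>\delta\geq\sqrt2\,\epsilon/(1-\epsilon)$. This implies $\epsilon<\frac15$, and then $\rho\leq\frac43\,\epsilon/(1-\epsilon)\leq\delta$. Proposition~\ref{prop:robust} now gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

Let $a=\|\oL^+\|_{1,\infty}$. We show by induction that, at the start of round $m$, only bad edges have been deleted and every remaining edge has error at most $\nu:=\min(2,4\gamma^{m-1})$. This is clear for $m=1$.

The current graph has Laplacian $\oL-F$, where $F$ is the Laplacian of the deleted edges and $\|F\|_{1,\infty}\leq2d$. Suppose $\bs{x}\perp\bs{1}$ and $(\oL-F)\bs{x}-\bs{b}\in\R\bs{1}$. Then $\bs{x}=\oL^+(\bs{b}+F\bs{x})$, so $\|\bs{x}\|_\infty\leq a\|\bs{b}\|_\infty+\frac18\|\bs{x}\|_\infty$. The case $\bs{b}=0$ shows that the current graph is connected. The case $\bs{x}=(\oL-F)^+\bs{b}$ then shows that $\|(\oL-F)^+\|_{1,\infty}\leq8a/7$.

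Since $\eta\leq d\nu$, Proposition~\ref{prop:robust} applies to the current graph with $\epsilon\leq\nu/14\leq\frac17$ and $\rho\leq\nu/10\leq\frac15$. Therefore
\[
\|R_jR_i^T-R_j^{\gt}(R_i^{\gt})^T\|\leq2(\rho+\rho^2)\leq\nu/4\leq\gamma^{m-1}\leq2\gamma^m.
\]
So every edge with zero error survives round $m$, and every surviving edge has error at most $4\gamma^m$. No error exceeds $2$, which completes the induction. Once $\nu$ is below the smallest nonzero error, no bad edge remains, and Proposition~\ref{prop:robust} with $\epsilon=0$ gives exact recovery. \qed

\subsection{Proof of the Key Lemma}
\label{app:lemmaproof}

Write the polar decompositions as $A=RH$ and $B=QK$, and put $D=R^TQ-I=R^T(Q-R)$. Since $R^T\Delta=R^TQK-H$ and $\Delta^TQ=K-HR^TQ$, we have
\begin{equation}\label{eq:identity}
HD+DK=R^T\Delta-\Delta^TQ.
\end{equation}
Choose unit vectors with $D\bs{q}=\|D\|\bs{p}$ and $D^T\bs{p}=\|D\|\bs{q}$. Multiplying \eqref{eq:identity} by $\bs{p}^T$ on the left and $\bs{q}$ on the right gives $\|D\|(\bs{p}^TH\bs{p}+\bs{q}^TK\bs{q})\leq2\|\Delta\|$. This proves \eqref{eq:lip}.

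In particular, $D$, $Q-R$ and $K-H=Q^TB-R^TA$ are all $O(\|\Delta\|)$. So \eqref{eq:identity} becomes
\[
HD+DH=R^T\Delta-\Delta^TR+O(\|\Delta\|^2).
\]
Multiplying by $\bs{w}_s^T$ on the left and $\bs{w}_t$ on the right, and using $H\bs{w}_s=\sigma_s\bs{w}_s$ and $R\bs{w}_s=\bs{v}_s$, gives \eqref{eq:diff}. \qed

\end{document}
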